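# Worst-case bidirectional retrieval of freely chosen patterns stored by Hebbian learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Willshaw bidirectional associative memory (BAM) is usually analysed for random patterns. We ask how many pattern pairs it can hold if the patterns are chosen freely and the errors are adversarial. Let the patterns in the two layers have coding levels $p$ and $q$. Suppose that one retrieval step, in either direction, corrects any errors numbering less than a fraction $1-1/\kappa$ of the pattern activity. We prove that there are at most $K\exp(\ln p\,\ln q/\ln\kappa)$ pairs, where $K$ depends only on $\kappa$ and not on the network size. If $\kappa$ is a prime power and $p,q$ are powers of $1/\kappa$, subspaces of a finite vector space attain this bound up to the factor $K$. If the real number $\kappa>1$ is not a prime power, every memory set misses the bound by a power of $pq$ once both coding levels are small. For auto-association the exponent is halved to leading order. The bound extends to iterative retrieval with constant thresholds, but not to thresholds that follow the network activity. With these, four steps retrieve superpolynomially many pairs at fixed coding levels and a small fixed error fraction.

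*Keywords:* Bidirectional associative memory; Hebbian learning; Worst-case error correction; Entropy method; Projective geometry

## Nomenclature

| Symbol | Meaning |
|---|---|
| $a,\ b$ | activities of the $x$- and $y$-memories |
| $C$ | clipped Hebbian matrix |
| $M$ | number of pairs in the memory set $\mathscr S$ |
| $n,\ m$ | sizes of the $x$- and $y$-layer |
| $N(i)$ | set of $y$-units connected to the $x$-unit $i$ |
| $p,\ q$ | coding levels $a/n$ and $b/m$ |
| $s,\ t$ | $\log_\kappa(1/q)$ and $\log_\kappa(1/p)$ |
| $\Theta,\ \Xi$ | thresholds of the $y$- and $x$-units |
| $\kappa$ | tolerance parameter, a real number larger than one |

## 1. Introduction

The binary associative net of Willshaw et al. (1969) stores $\ln 2$ bit per synapse for sparse random patterns, and its behaviour on such patterns has been studied in detail (Palm, 1980; Knoblauch et al., 2010; Gripon et al., 2016). Sommer and Palm (1999) read the matrix in both directions, so that one hetero-associative matrix performs both mapping and completion. They describe the memories as fixed point pairs of the matrix, and they require that there be no spurious ones. These conditions do not refer to a distribution of patterns. They therefore raise an extremal question: how many fault-tolerant fixed point pairs can a Willshaw matrix have at all?

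Structured patterns are known to allow very many stable states in other architectures. Hillar and Tran (2018) store $\exp(c\sqrt n)$ states in a Hopfield network with tolerance to random noise. Chaudhuri and Fiete (2017) obtain exponentially many robust states using expander graphs, lateral inhibition and iterated dynamics. The work closest to our question concerns clusters in graphs, that is, vertex sets whose members have many more neighbours in the set than outsiders do (Mishra et al., 2008). For a fixed gap, the sampling argument of Balcan et al. (2013) bounds their number by $n^{O(\log n)}$. The same authors show that random graphs have $n^{\Omega(\log n)}$ clusters in expectation when the gap is small. These results leave the constant in the exponent undetermined.

This paper considers memories of constant activity that are recalled in one step from any part larger than a fraction $1/\kappa$ of either pattern. We prove
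$$M\le K\exp\!\left(\frac{\ln p\,\ln q}{\ln\kappa}\right),\qquad K=\kappa^{1/4}\exp\!\left(\frac{\pi^2}{3\ln\kappa}\right).\tag{1}$$
If $\kappa$ is a prime power and $p,q$ are powers of $1/\kappa$, this determines the maximum number of memories up to the factor $K$. For recall from just over half a pattern, $K<137$. We then show that the arithmetic condition on $\kappa$ is necessary. As both coding levels tend to zero, memory sets that come within a factor $(pq)^{o(1)}$ of Eq. (1) produce a projective space of order $\kappa$ in the limit. Classical characterizations of projective spaces start from an exact design (Dembowski and Wagner, 1960). Here no regularity or spectral property of the matrix is assumed, and the geometry is derived from the number of memories alone. Finally, we show that iteration with activity-dependent thresholds is not subject to any bound of the form (1).

Section 2 defines the model, and Section 3 describes three families of memory sets. Section 4 contains the proofs: the upper bound (Proposition 4.2), its attainment (Propositions 4.3 and 4.4), the necessity of prime powers (Propositions 4.5 and 4.6), and the gain from iteration (Proposition 4.7). Section 5 gives numerical values, and Section 6 discusses consequences and open questions.

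## 2. The memory model

### 2.1. The bidirectional Willshaw model

A binary pattern is identified with its set of active units. The memory set $\mathscr S$ consists of $M$ distinct pairs $(x^\nu,y^\nu)$, where $x^\nu\subseteq\{1,\dots,n\}$, $y^\nu\subseteq\{1,\dots,m\}$, $|x^\nu|=a\ge1$ and $|y^\nu|=b\ge1$. Clipped Hebbian learning forms the matrix
$$C_{ij}=\max_\nu x_i^\nu y_j^\nu .$$

A forward step maps a pattern $\tilde x$ to the set of units $j$ whose dendritic sum $\sum_{i\in\tilde x}C_{ij}$ is at least $\Theta$. A backward step uses the transposed matrix and a threshold $\Xi$. Standard bidirectional (SB) retrieval alternates the two steps (Kosko, 1987; Sommer and Palm, 1999). An error in an initial pattern is either a miss or a false alarm.

### 2.2. Worst-case fault tolerance

Let $\kappa>1$ be real. We call $\mathscr S$ *$\kappa$-tolerant* if, for every $\nu$,
$$\sum_{i\in x^\nu}C_{ij}\le\frac a\kappa\quad(j\notin y^\nu),\qquad\qquad\sum_{j\in y^\nu}C_{ij}\le\frac b\kappa\quad(i\notin x^\nu).\tag{2}$$
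Proposition 4.1 shows that this is exactly the condition for worst-case error correction in one step. Auto-association is the special case $n=m$, $y^\nu=x^\nu$.

## 3. Structured memory sets

### 3.1. Subspace memories

Let $F$ be a field with $\kappa$ elements, and let $s,t\ge1$ be integers. Label the units of each layer by the vectors of $F^{s+t}$. For every $s$-dimensional subspace $V$, store the pair $(V,V^\perp)$. The coding levels are $p=\kappa^{-t}$ and $q=\kappa^{-s}$.

For auto-association, take $F^{2t}$ with a nondegenerate alternating form, and store all subspaces with $V=V^\perp$.

### 3.2. Thinned subspace memories

To reduce the activities, choose integers $a,b$ and put $n=a\kappa^t$, $m=b\kappa^s$. Give each unit an independent uniform label in $F^{s+t}$. Let $x(V)$ be the set of $x$-units with labels in $V$, and $y(V)$ the set of $y$-units with labels in $V^\perp$. Given $\eta>0$, call an $s$-dimensional subspace $V$ *good* if:

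- $|x(V)|=a$ and $|y(V)|=b$;
- no hyperplane of $V$ contains the labels of more than $(1/\kappa+\eta)a$ of the $x$-units;
- no hyperplane of $V^\perp$ contains the labels of more than $(1/\kappa+\eta)b$ of the $y$-units.

The pairs $(x(V),y(V))$ with good $V$ are stored. Thinned point–hyperplane incidence graphs were used by Pohoata et al. (2026) and Janzer et al. (2026) to obtain many complete bipartite subgraphs of bounded size.

### 3.3. Polynomial memories with threshold control

Fix $r\ge1$, put $k=r+2$, and let $v\ge k$. The $x$-units are the pairs $(u,c)\in\mathbb F_2^v\times\mathbb F_2$. The $y$-units are the pairs $(U,g)$, where $U$ is a $k$-dimensional affine subspace (a flat) of $\mathbb F_2^v$ and $g:U\to\mathbb F_2$ has degree at most $r$. For every function $f:\mathbb F_2^v\to\mathbb F_2$ of degree at most $r$, store
$$x^f=\{(u,f(u))\}_u,\qquad y^f=\{(U,f|_U)\}_U .$$
Here $p=1/2$, and $q$ depends only on $r$. Let $\Delta$ be the number of flats through a point. For current input $\tilde x$ or $\tilde y$, retrieval uses the thresholds
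$$\Theta=|\tilde x|-1,\qquad \Xi=|\tilde y|-\Delta/2.\tag{3}$$
This implements the classical local correction of Reed–Muller codes (see Yekhanin, 2012) in a Willshaw matrix.

## 4. Model analysis

### 4.1. Definitions

The symbol $\log$, all entropies, and the relative entropy $D(\cdot\|\cdot)$ refer to base $\kappa$. For any memory set put $s=\log(m/b)$ and $t=\log(n/a)$. These need not be integers, and Eq. (1) reads $M\le K\kappa^{st}$. A subset of a $\kappa$-tolerant set is again $\kappa$-tolerant, even after deleting units that none of its memories uses.

**Proposition 4.1.** (Fault tolerance: equivalent forms.) *For $a<n$ and $b<m$ the following are equivalent.*

*(a) $\mathscr S$ is $\kappa$-tolerant.*

*(b) Every version of $x^\nu$ with fewer than $(1-1/\kappa)a$ errors is mapped to $y^\nu$ by one step with a suitable threshold, and likewise with the layers exchanged.*

*(c) There are constant thresholds for which SB retrieval converges to $(x^\nu,y^\nu)$ from every part of $x^\nu$ with more than $a/\kappa$ units, and from every part of $y^\nu$ with more than $b/\kappa$ units.*

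**Proof.** Assume (a). With $z$ misses and $g$ false alarms, the units of $y^\nu$ have sums at least $a-z$. All other sums are at most $a/\kappa+g<a-z$, which gives (b). The thresholds $\lfloor a/\kappa\rfloor+1$ and $\lfloor b/\kappa\rfloor+1$ give (c).

Suppose a unit $j\notin y^\nu$ has more than $a/\kappa$ neighbours in $x^\nu$. Using these neighbours as the initial pattern gives $j$ the same sum as the units of $y^\nu$. Hence (b) implies (a).

In (c) we may take integer thresholds. Each memory is a fixed point, so the sums in Eq. (2) are at most $\Theta-1$ and $\Xi-1$. In particular both thresholds are positive, and activity that has died out cannot return. Therefore $\Theta\le\lfloor a/\kappa\rfloor+1$ and $\Xi\le\lfloor b/\kappa\rfloor+1$, which gives (a). ∎

The upper bounds use the following experiment on a $\kappa$-tolerant set. Choose a memory index $J$ uniformly. Given $J$, draw $i_1,i_2,\dots$ uniformly from $x^J$ and $j_1,j_2,\dots$ uniformly from $y^J$, all independently. Let
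$$Y_k=N(i_1)\cap\dots\cap N(i_k)\supseteq y^J,$$
where $Y_0$ is the whole layer. By Eq. (2), a unit outside $y^J$ lies in $Y_k$ with probability at most $\kappa^{-k}$. With $\varphi(u)=\log(1+\kappa^u)$, this and Jensen's inequality give
$$\mathbb E\,\frac{|Y_k\setminus y^J|}{b}\le\kappa^{s-k},\qquad\mathbb E\log\frac{|Y_k|}{b}\le\varphi(s-k).\tag{4}$$

### 4.2. The upper bound

As in Balcan et al. (2013), a memory is identified from a sample of its units. To lose only a constant factor, we sample the two layers alternately and add up the information gained.

**Proposition 4.2.** (Number of memories: upper bound.) *Every $\kappa$-tolerant set satisfies $M\le K\kappa^{st}$, with $K$ as in Eq. (1). Every auto-associative $\kappa$-tolerant set satisfies $M\le\sqrt K\,\kappa^{t(t+1)/2}$.*

**Proof.** The unit $j_{l+1}$ lies in $Y_k$, and it has entropy $\log b$ once $J$ is known. Eq. (4) and its counterpart for the other layer therefore give
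$$I(J;j_{l+1}\mid i_{\le k},j_{\le l})\le\varphi(s-k),\qquad I(J;i_{k+1}\mid i_{\le k},j_{\le l})\le\varphi(t-l).$$
For $k=0$ the first quantity is also at most $s$.

The function $\varphi$ is convex, and $\varphi(u)=u^++\log(1+\kappa^{-|u|})$, where $u^+=\max(u,0)$. Hence
$$\sum_{k\ge0}\varphi(u-k)\le\int_{-\infty}^{u+1/2}\varphi\le\frac12\Big(u+\frac12\Big)^2+\frac{\pi^2}{6\ln^2\kappa}.\tag{5}$$

By symmetry assume $t=s+l_0+\vartheta$, with an integer $l_0\ge0$ and $0\le\vartheta<1$. Reveal $j_1,\dots,j_{l_0}$, and then $j_{l_0+1},i_1,j_{l_0+2},i_2,\dots$. The whole sequence determines $J$ almost surely. The chain rule and Eq. (5) yield
$$
\begin{aligned}
\log M&\le l_0s+\sum_{k\ge0}\big[\varphi(s-k)+\varphi(s+\vartheta-1-k)\big]\\
&\le st+\frac18+\frac12\Big(\vartheta-\frac12\Big)^2+\frac{\pi^2}{3\ln^2\kappa}\;\le\; st+\log K .
\end{aligned}
$$

In the auto-associative case $i_{k+1}\in Y_k$. Revealing only $i_1,i_2,\dots$ gives
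$$\log M\le t+\sum_{k\ge1}\varphi(t-k)\le\frac{t(t+1)}2+\frac12\log K.\qquad∎$$

### 4.3. Attainment of the bound

**Proposition 4.3.** (Subspace memories: optimality and learning.) *Let $\kappa$ be a prime power and let $s,t\ge1$ be integers.*

*(a) The two memory sets of Section 3.1 are $\kappa$-tolerant. They have at least $\kappa^{st}$ and $\kappa^{t(t+1)/2}$ members, respectively.*

*(b) In the hetero-associative case, every $a\times b$ submatrix of ones is a stored pair.*

*(c) In the same case, Hebbian learning of $\lceil6n\ln n\rceil$ independent uniformly chosen memories produces the whole matrix with probability at least $1-1/n$.*

**Proof.** An entry $C_{ij}$ is one only if $i$ and $j$ are orthogonal. A vector $j\notin V^\perp$ is orthogonal to exactly a fraction $1/\kappa$ of $V$, and the same holds with $V$ and $V^\perp$ exchanged. This proves Eq. (2). The numbers of subspaces are (see Taylor, 1992)
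$$\prod_{h=1}^s\frac{\kappa^{t+h}-1}{\kappa^h-1}\ge\kappa^{st},\qquad\prod_{h=1}^t(\kappa^h+1)\ge\kappa^{t(t+1)/2}.\tag{6}$$

For (b), the row and column labels of such a submatrix span orthogonal subspaces of dimensions at least $s$ and $t$. The dimensions sum to at most $s+t$, so the two label sets are some $V$ and $V^\perp$.

For (c), a pair of nonzero orthogonal vectors lies in $V\times V^\perp$ with probability
$$\frac{\kappa^s-1}{\kappa^{s+t}-1}\cdot\frac{\kappa^t-1}{\kappa^{s+t-1}-1}\ge\frac1{2n}.$$
The probability is no smaller if one of the vectors is zero. A union bound over at most $n^2$ entries completes the proof. ∎

Part (b) is the condition $\mathscr F=\mathscr S$ of Sommer and Palm (1999), for fixed points with the activities of the memories. The next proposition carries the count over to logarithmic activities, at a small cost in tolerance.

**Proposition 4.4.** (Thinned memories: logarithmic activity.) *Let $\kappa,s,t$ be as in Proposition 4.3, and let $1/\kappa'=1/\kappa+\eta<1$ with $\eta>0$. For all integers*
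$$a\ge\frac{\ln(2\kappa^s)}{2\eta^2},\qquad b\ge\frac{\ln(2\kappa^t)}{2\eta^2}$$
*there is a $\kappa'$-tolerant set with $n=a\kappa^t$, $m=b\kappa^s$ and $M\ge\kappa^{st}/(32\sqrt{ab})$.*

**Proof.** Fix $V$. The size of $x(V)$ is binomial with mean $a$, and it equals $a$ with probability at least $(8a)^{-1/2}$ (Cover and Thomas, 2006, Lemma 17.5.1). Given this event, the $a$ labels are independent and uniform in $V$. There are fewer than $\kappa^s$ hyperplanes of $V$. By Hoeffding's inequality, the probability that one of them contains too many labels is at most $\kappa^se^{-2\eta^2a}\le1/2$.

The other layer is independent and behaves in the same way. Thus $V$ is good with probability at least $1/(32\sqrt{ab})$, and some labelling has the required number of good subspaces. A good $V$ is spanned by the labels of $x(V)$, so the stored pairs are distinct. Connected units have orthogonal labels, so goodness gives Eq. (2) with $\kappa'$. ∎

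For example, take $\kappa=2$, $s=t$ and any fixed $0<\eta<1/2$. This gives $n^{(1-o(1))\log_2n}$ memories of activity $O(\ln n)$, each recalled from any part larger than a fraction $1/2+\eta$.

### 4.4. Nearly optimal memories require a finite field

We first give a criterion for recognizing a projective space in a family of events. We then show that nearly optimal memory sets produce such a family.

**Proposition 4.5.** (Events forming a projective space.) *Let $\kappa>1$ be real, and let $B,A_1,A_2,\dots$ be events in a probability space such that:*

*(i) $P(B)=\kappa^{-4}$, and $B\subseteq A_h$ up to a null set for every $h$;*

*(ii) the probability of any $A_h$, conditional on any finite, possibly empty, intersection of the others, is $1$ or $1/\kappa$;*

*(iii) the indicator $1_B$ lies in the closed linear span of $1,1_{A_1},1_{A_2},\dots$ in $L^2$.*

*Then $\kappa$ is a prime power.*

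**Proof.** We ignore null sets. Discard repetitions and events of probability one, and call the remaining $A_h$ *points*. By (ii), each point has probability $1/\kappa$ and any two are independent. The functions $1_A-1/\kappa$ are therefore orthogonal. Each has squared norm $\kappa^{-1}(1-\kappa^{-1})$ and inner product $\kappa^{-4}(1-\kappa^{-1})$ with $1_B$. By (iii),
$$1_B=\kappa^{-4}+\kappa^{-3}\sum_{\text{points }A}(1_A-1/\kappa).\tag{7}$$
All terms have the same norm, so the sum is finite. Evaluating Eq. (7) on $B$ shows that the number of points is
$$w_4=1+\kappa+\kappa^2+\kappa^3.$$
Evaluating it off $B$ shows that every outcome outside $B$ belongs to exactly $w_3=1+\kappa+\kappa^2$ points.

For a set $G$ of points, define its *rank* as $-\log P(\bigcap G)$, an integer between $0$ and $4$. Define its *closure* as the set of points containing $\bigcap G$. Adding a point outside the closure raises the rank by one, and nested sets of equal rank have the same closure. Call the closed sets of rank two *lines* and those of rank three *planes*. Two points then lie on exactly one line, and that line lies in every plane containing them. A line and a point off it lie in exactly one plane.

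For an outcome $\omega\notin B$, let $G_\omega$ be the set of points containing it. Its intersection is strictly larger than $B$, so its rank is at most three. Since $w_3<w_4$, the set of all points has intersection $B$ and rank four. Hence $G_\omega$ is contained in a plane.

Conversely, a plane $G$ satisfies $P(\bigcap G\setminus B)=\kappa^{-3}-\kappa^{-4}>0$, and $G=G_\omega$ for every $\omega$ in this set. Thus every plane has $w_3$ points, and every $G_\omega$ is a plane. The sets $\bigcap G\setminus B$, over all planes $G$, therefore partition the complement of $B$.

It follows that the number of planes containing a given line $L$ is
$$\frac{\kappa^{-2}-\kappa^{-4}}{\kappa^{-3}-\kappa^{-4}}=\kappa+1.$$
In particular $\kappa$ is an integer. These planes partition the points off $L$. Hence $w_4-|L|=(\kappa+1)(w_3-|L|)$, which gives $|L|=\kappa+1$.

Within a plane, a point off $L$ lies on $(w_3-1)/\kappa=\kappa+1$ lines. All of them are needed to join it to the points of $L$, so any two coplanar lines meet. The points and lines thus form a three-dimensional projective space with $\kappa+1\ge3$ points on each line. By the Veblen–Young theorem, every projective space of dimension at least three is the space of a vector space over a division ring (see Beutelspacher and Rosenbaum, 1998). Here the ring has $\kappa$ elements, so $\kappa$ is a prime power. ∎

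**Proposition 4.6.** (Number of memories: necessity of prime powers.) *Fix a real $\kappa>1$. Suppose that a sequence of $\kappa$-tolerant sets satisfies*
$$\min(s,t)\to\infty,\qquad\log M\ge st-o(s+t).$$
*Then $\kappa$ is a prime power, and the distance from $\min(s,t)$ to the nearest integer tends to zero.*

*Consequently, if $\kappa$ is not a prime power, there is $c=c(\kappa)>0$ such that every $\kappa$-tolerant set with $p,q\le c$ satisfies*
$$M\le(pq)^c\,\kappa^{st}.$$

**Proof.** The last assertion follows from the first by taking counterexamples with $c\to0$. For the first, assume $s\le t$. Choose integers $d\to\infty$ so slowly that
$$d=o(s),\qquad(st-\log M)^++d\le t\kappa^{-d}.$$
Put $k_0=\lfloor s\rfloor-d$, $k_1=\lfloor s\rfloor+d$ and $\sigma=s-k_0$. Sums over $k$ run over $k_0\le k<k_1$, and implied constants depend only on $\kappa$.

In the experiment of Section 4.1, let $\mathscr S_k$ be the set of memories whose $x$-pattern contains $i_1,\dots,i_k$. Given these units, $J$ is uniform on $\mathscr S_k$. Let $\mu_k$ be the conditional distribution of $j_1$. It is the average of the uniform distributions on the $y$-patterns of $\mathscr S_k$, so
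$$\mu_k\le 1_{Y_k}/b.\tag{8}$$
Define
$$\ell_k=\log\frac{|\mathscr S_k|}{|\mathscr S_{k+1}|},\qquad\theta_k=\min(\ell_k/t,\,1).$$

*Step 1: information about the memory.* Given $i_{\le k}$, a unit contained in a fraction $\xi>0$ of the memories of $\mathscr S_k$ is drawn with probability $\xi/a$. It yields $\kappa^{\ell_k}=1/\xi$. Therefore
$$\mathbb E[\kappa^{\ell_k}\mid i_{\le k}]\le n/a=\kappa^t,$$
and by iteration $\mathbb E[M/|\mathscr S_{k_0}|]\le\kappa^{k_0t}$. Now write
$$
t\Big(\sigma-\sum\theta_k\Big)=(st-\log M)+\Big(\log\frac M{|\mathscr S_{k_0}|}-k_0t\Big)+\sum(\ell_k-t)^++\log|\mathscr S_{k_1}| .
$$
Since $u^+\le\kappa^u/\ln\kappa$, the positive part of the second term has expectation $O(1)$, and the third term has expectation $O(d)$. For the last term, apply Proposition 4.2 to $\mathscr S_{k_1}$ with $y$-layer $Y_{k_1}$. By Eq. (4), its expectation is at most $t\varphi(s-k_1)+\log K=O(t\kappa^{-d})$. Thus
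$$\mathbb E\Big(\sigma-\sum\theta_k\Big)^+=O(\kappa^{-d}).\tag{9}$$

*Step 2: information about one output unit.* Put
$$\lambda_k=-\log\mu_k(N(i_{k+1})),\qquad\delta_k=D\big(\mu_{k+1}\,\big\|\,\mu_k(\,\cdot\mid N(i_{k+1}))\big).$$
The distribution $\mu_{k+1}$ is supported on $N(i_{k+1})$, so $D(\mu_{k+1}\|\mu_k)=\lambda_k+\delta_k$. The chain rule and Eq. (4) give
$$\sum\mathbb E(\lambda_k+\delta_k)=H(j_1\mid i_{\le k_0})-H(j_1\mid i_{\le k_1})\le\varphi(\sigma)=\sigma+O(\kappa^{-d}).\tag{10}$$

The unit $i_{k+1}$ belongs to a fraction $\kappa^{-\ell_k}$ of the memories in $\mathscr S_k$, and Eq. (2) applies to all the others. Hence $\lambda_k\ge\psi_k:=\psi(\ell_k)$, where
$$\psi(\ell)=-\log\big(\kappa^{-1}+(1-\kappa^{-1})\kappa^{-\ell}\big).$$
Eqs. (9) and (10) together give
$$\sum\mathbb E\big[(\lambda_k-\psi_k)+(\psi_k-\theta_k)+\delta_k\big]\le O(\kappa^{-d}).\tag{11}$$

*Step 3: each draw carries nearly zero or one unit of information.* The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $0<1-\psi(\ell)=O(\kappa^{-\ell})$. Let $\varepsilon_k=1$ if $\ell_k>t/2$, and $\varepsilon_k=0$ otherwise.

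If $\varepsilon_k=0$ and $t$ is large, concavity gives $\psi_k\ge2\theta_k\psi(t/2)\ge\frac32\theta_k$. If $\varepsilon_k=1$, then $\psi_k=1-O(\kappa^{-t/2})$. In both cases
$$|\psi_k-\varepsilon_k|+|\theta_k-\varepsilon_k|\le6(\psi_k-\theta_k)+O(\kappa^{-t/2}).$$
Since $d=o(t)$, Eq. (11) implies
$$\sum\mathbb E\big[\,|\lambda_k-\varepsilon_k|+|\theta_k-\varepsilon_k|+\delta_k\big]=O(\kappa^{-d}).\tag{12}$$

Let $R=\sum\varepsilon_k$. Eqs. (9), (10) and (12) show that $\mathbb E(\sigma-R)^+\to0$ and $\mathbb ER\le\sigma+o(1)$. Hence $\mathbb E|R-\sigma|\to0$. Since $R$ is an integer, the assertion about $s$ follows. Also $R\ge4$ with probability tending to one, because $\sigma\ge d$.

*Step 4: stopping four units before the end.* Let
$$e_k=\big\|\mu_{k+1}-\kappa^{\varepsilon_k}1_{N(i_{k+1})}\,\mu_k\big\|_1 .$$
Pinsker's inequality gives
$$e_k\le O(\sqrt{\delta_k})+|1-\kappa^{\varepsilon_k-\lambda_k}|=O\big(\sqrt{\delta_k}+|\lambda_k-\varepsilon_k|\big).$$
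By Eq. (12) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum e_k=O\big(\sqrt{d\kappa^{-d}}\big)\to0.\tag{13}$$

Put $\beta_k=\mu_k(y^J)$. Since $y^J\subseteq N(i_{k+1})$, we have $|\beta_{k+1}-\kappa^{\varepsilon_k}\beta_k|\le e_k$. Eqs. (4) and (8) give $\mathbb E(1-\beta_k)\le\kappa^{s-k}$. Working backwards from $k_1$, we obtain
$$\max_{k_0\le k\le k_1}\big|\beta_k-\kappa^{-(\varepsilon_k+\dots+\varepsilon_{k_1-1})}\big|\le1-\beta_{k_1}+\sum e_k\to0$$
in probability.

Let $T$ be the first $k\ge k_0$ with $\beta_k\ge\kappa^{-9/2}$; it is finite almost surely. The sum $\varepsilon_k+\dots+\varepsilon_{k_1-1}$ decreases from $R$ to zero in steps of at most one. Hence $\beta_T\to\kappa^{-4}$ in probability. The bound on $\mathbb E(1-\beta_k)$ also shows that $T\le k_1-\lfloor d/2\rfloor$ with probability tending to one.

Set
$$\mu=\mu_T,\qquad B=y^J,\qquad A_h=N(i_{T+h}).$$
Then $B\subseteq A_h$ for all $h$. For each fixed $h$, Eq. (13) gives
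$$\mu(A_1\cap\dots\cap A_h)-\kappa^{-(\varepsilon_T+\dots+\varepsilon_{T+h-1})}\to0\quad\text{in probability}.\tag{14}$$
Given $J$, the time $T$ is a stopping time. Conditionally on $J$, $T$ and $i_{\le T}$, the units $i_{T+h}$ are therefore independent and uniform on $x^J$.

*Step 5: the surviving false alarms nearly attain Eq. (2).* For $j\notin B$, let $\rho(j)\le1/\kappa$ be the fraction of $x^J$ connected to $j$. Fix $0<\eta<1/\kappa$. By Eq. (8) and $Y_T\subseteq Y_{k_0}$,
$$\mathbb E\,\mu\{j\notin B:\rho(j)\le1/\kappa-\eta\}\le\kappa^s(1/\kappa-\eta)^{k_0}=\kappa^\sigma(1-\kappa\eta)^{k_0}\to0,$$
because $\sigma=o(k_0)$. Splitting the mean square into variance and squared bias, we get for each fixed $h$
$$\mathbb E\int\Big(\frac1h\sum_{u=1}^h1_{A_u}-\frac1\kappa-\Big(1-\frac1\kappa\Big)1_B\Big)^2d\mu\le\frac1h+o(1).\tag{15}$$

*Step 6: passage to the limit.* The distribution of $(1_B,1_{A_1},1_{A_2},\dots)$ under $\mu$ is a random probability measure on $\{0,1\}^{\mathbb N}$. The space of such measures is compact and metrizable. Along a subsequence, the random measure therefore converges in distribution to a random measure $P$. Probabilities of cylinder sets are continuous functions on this space.

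Condition (i) of Proposition 4.5 holds for $P$ almost surely by Step 4. Eq. (14) gives condition (ii) for $A_{h+1}$ conditional on $A_1\cap\dots\cap A_h$, for every $h\ge0$. The law of $P$ is invariant under finite permutations of the $A_h$, so (ii) holds in general. Eq. (15) passes to the limit with right-hand side $1/h$. By Fatou's lemma, the integral has limit inferior zero as $h\to\infty$, almost surely, which gives (iii).

Proposition 4.5, applied to one such realization of $P$, completes the proof. ∎

### 4.5. Iterative retrieval with threshold control

By Propositions 4.1 and 4.2, fixed coding levels and a fixed error fraction allow only boundedly many memories for one-step retrieval, or for iteration with constant thresholds. The restriction on the thresholds cannot be dropped.

**Proposition 4.7.** (Threshold control: superpolynomially many memories.) *For every integer $r\ge1$ there are constants $p,q,\gamma,c>0$ and arbitrarily large Willshaw memories with coding levels $p,q$ and*
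$$\ln M\ge c\,(\ln(n+m))^r$$
*that have the following property. SB retrieval with the thresholds (3) recovers both patterns of a memory within four steps, from any version of its $x$-pattern with at most $\gamma a$ errors or of its $y$-pattern with at most $\gamma b$ errors.*

**Proof.** Use the memories of Section 3.3. We have $\log_2M\ge\binom vr$ and $\log_2(n+m)\le(k+1)v+O_r(1)$, which gives the count.

Every polynomial on a flat $U$ extends to $\mathbb F_2^v$ without increasing its degree. Its value at a point $u\notin U$ can then be changed by adding an affine function that vanishes on $U$. Thus the entry of $C$ for $(u,c)$ and $(U,g)$ is zero exactly when $u\in U$ and $g(u)\ne c$. Call such a pair a *conflict*. A dendritic sum equals the input activity minus the number of conflicts with active units.

Fix the memory $f$. Call a point or a flat *corrupted* if its set of active units differs from that in the memory.

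*Forward step.* Suppose $U$ contains at most one corrupted point. The correct unit at $U$ then has at most one conflict. Distinct polynomials of degree at most $r$ on $U$ differ in at least $2^{k-r}=4$ points, so every other unit at $U$ has at least three conflicts. After the step, $U$ is uncorrupted.

*Backward step.* Suppose at most a fraction $q/3$ of the flats through $u$ are corrupted. Each flat carries $1/q$ units, so the correct unit at $u$ has at most $\Delta/3$ conflicts. The other unit has at least $2\Delta/3$. After the step, $u$ is uncorrupted.

Put $\eta=2^{-k}q/3$ and $\gamma=\eta q/3$. Suppose at most a fraction $\eta$ of the points are corrupted. For every $u$, the fraction of flats through $u$ that contain a corrupted point other than $u$ is at most
$$\eta2^v\,\frac{2^k-1}{2^v-1}\le\frac q3.$$
One forward and one backward step therefore give $x^f$ exactly, and a third step gives $y^f$. This covers initial $x$-patterns, since $\gamma\le\eta$.

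An initial $y$-pattern has at most a fraction $\gamma$ of corrupted flats. By Markov's inequality, one backward step leaves at most a fraction $3\gamma/q=\eta$ of the points corrupted. The previous case then applies. ∎

## 5. Numerical examples

Table 1 evaluates Eq. (6) for $\kappa=2$ and $s=t$. The last column is the number of random training pairs that suffices for the BAM by Proposition 4.3(c).

*Table 1. Subspace memories over the field with two elements.*

| $n=m$ | $a=b$ | Errors always corrected | BAM memories | Auto-associative memories | Training pairs |
|---|---|---|---|---|---|
| 256 | 16 | 7 | 200 787 | 2 295 | 8 518 |
| 1024 | 32 | 15 | 109 221 651 | 75 735 | 42 587 |
| 4096 | 64 | 31 | 230 674 393 235 | 4 922 775 | 204 418 |

For the same coding levels, no 2-tolerant set in a network of any size exceeds the BAM column by a factor of 137. For comparison, about 710 independent random pairs already fill half of the matrix with $n=1024$ and $a=32$.

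## 6. Conclusions

### 6.1. Implications of the analysis

With worst-case correction in one step, the number of memories is limited by the coding levels and the tolerance alone. For prime powers $\kappa$ and integers $s,t\ge1$, the maximum lies between $\kappa^{st}$ and $K\kappa^{st}$. These large numbers are consistent with the limit of one bit per binary synapse, because structured memories are far from independent. Indeed, Proposition 4.3(c) shows that Hebbian learning of a small sample stores the entire family.

Sommer and Palm (1999) note that a BAM completes patterns without storing auto-associative weights. For freely chosen patterns, completion through a second layer also increases the number of memories. In the prime power case, an $n\times n$ matrix at coding level $\kappa^{-t}$ supports of the order of $\kappa^{t^2}$ tolerant memories as a BAM, with $n=\kappa^{2t}$. As an auto-associator it supports only of the order of $\kappa^{t(t+1)/2}$.

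They also regard iteration as a remedy for finite size that is not needed asymptotically for random patterns. Proposition 4.7 shows that, for structured patterns and adversarial errors, a few steps with threshold control give an unbounded gain.

### 6.2. Open questions

If $\kappa$ is not a prime power, Proposition 4.6 lowers the exponent $st$ by a multiple of $s+t$. We have not determined whether the leading term can still be attained, that is, whether $\log M=(1-o(1))st$ is possible. The best constant in Eq. (1) also remains open. Finally, we have no matching upper bound for Proposition 4.7, and our bounds do not cover the crosswise retrieval of Sommer and Palm.

## References

Balcan, M.-F., Borgs, C., Braverman, M., Chayes, J., & Teng, S.-H. (2013). Finding endogenously formed communities. In *Proceedings of the ACM–SIAM Symposium on Discrete Algorithms*. arXiv:1201.4899.

Beutelspacher, A., & Rosenbaum, U. (1998). *Projective geometry: from foundations to applications*. Cambridge: Cambridge University Press.

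Chaudhuri, R., & Fiete, I. (2017). Associative content-addressable networks with exponentially many robust stable states. arXiv:1704.02019.

Cover, T. M., & Thomas, J. A. (2006). *Elements of information theory* (2nd ed.). Hoboken, NJ: Wiley.

Dembowski, P., & Wagner, A. (1960). Some characterizations of finite projective spaces. *Arch. Math.*, *11*, 465–469.

Gripon, V., Heusel, J., Löwe, M., & Vermet, F. (2016). A comparative study of sparse associative memories. *J. Stat. Phys.*, *164*, 105–129.

Hillar, C. J., & Tran, N. M. (2018). Robust exponential memory in Hopfield networks. *J. Math. Neurosci.*, *8*, 1.

Janzer, O., Longbrake, S., & Yepremyan, L. (2026). On the generalized Turán number of complete bipartite graphs. arXiv:2606.09801.

Knoblauch, A., Palm, G., & Sommer, F. T. (2010). Memory capacities for synaptic and structural plasticity. *Neural Comput.*, *22*, 289–341.

Kosko, B. (1987). Adaptive bidirectional associative memories. *Appl. Optics*, *26*, 4947–4960.

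Mishra, N., Schreiber, R., Stanton, I., & Tarjan, R. E. (2008). Finding strongly knit clusters in social networks. *Internet Math.*, *5*, 155–174.

Palm, G. (1980). On associative memory. *Biol. Cybern.*, *36*, 19–31.

Pohoata, C., Tidor, J., & Yu, H.-H. H. (2026). $K_{2,t+1}$-free graphs with many copies of $K_{t,t}$. arXiv:2605.25905.

Sommer, F. T., & Palm, G. (1999). Improved bidirectional retrieval of sparse patterns stored by Hebbian learning. *Neural Networks*, *12*, 281–297.

Taylor, D. E. (1992). *The geometry of the classical groups*. Berlin: Heldermann.

Willshaw, D. J., Buneman, O. P., & Longuet-Higgins, H. C. (1969). Non-holographic associative memory. *Nature*, *222*, 960–962.

Yekhanin, S. (2012). Locally decodable codes. *Found. Trends Theor. Comput. Sci.*, *6*, 139–255.
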